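# Tight approximation thresholds for task selection in game-based crowdsourced data labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeling rules annotate many tuples at once, but their quality must be checked. In the CrowdGame framework of Yang et al., a *rule generator* asks the crowd to validate rules, and a *rule refuter* asks it for counterexamples. Yang et al. proved that task selection is NP-hard for both players. They gave a $(1-1/\mathrm e)$-approximation for the generator and no guarantee for the refuter. We determine the best polynomial-time ratios for both players, assuming independent crowd answers.

For the generator, we find the exact threshold when rules pass with probability at most $p$ and the benchmark may divide its budget freely among $T$ adaptive rounds, with accuracy estimates held fixed. For $p\ge 1/2$ it is $(1-\mathrm e^{-\theta})/\theta$, where $\theta=1-(1-p)^T$. For the refuter, the framework contains two inequivalent measures of impact. For the one that defines its selection criterion, the threshold is $1/(\tau+1)$, where $\tau\ge1$ bounds the strength of the Bayesian estimates. One algorithm attains both thresholds up to a factor $1-\varepsilon$, and neither can be exceeded by a constant unless P = NP. For the other measure, we consider the first batch with a common refute probability $p$. Any $b$ of the $m$ tuples then achieve ratio $pb/((\tau+1)m)$, and no algorithm guarantees $1+\varepsilon$ times this ratio unless NP = RP.

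**Keywords** Crowdsourcing · Labeling rules · Task selection · Hardness of approximation

## 1 Introduction

Entity matching and relation extraction need more labels than a crowd can supply one tuple at a time. Automatically generated labeling rules reduce the cost, but many of them are inaccurate. CrowdGame [16] screens such rules with two players. RuleGen submits promising rules for validation. RuleRef submits tuples that may be mislabeled, and each counterexample lowers a Bayesian estimate of the accuracy of the rules covering it. Both players must choose their tasks before the answers are known.

The two theorems of Yang et al. [16] state that these choices are NP-hard to optimize. In this paper, we ask how close to the optimum each player can get in polynomial time.

**Example 1** Suppose that a record pair $e$ is covered by the blocking rules $r_1$: (`Sony`, `Apple`) and $r_2$: (`Laptop`, `Notebook`). Under the prior beta(4, 1), both have estimated accuracy $4/5$. If two counterexamples are found for $r_1$ alone, its estimate falls by $0.229$, yet the best estimate at $e$ remains $4/5$. If one is found for each rule, both estimates fall by only $0.133$, but now the best estimate at $e$ falls too. We call the largest fall the *peak impact* at $e$, and the fall of the largest estimate the *net impact*. The two measures rank these outcomes in opposite orders. Both occur in [16], so we treat both.

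There are three difficulties. First, the hardness of maximum coverage [9] does not settle the problem of RuleGen when rules may fail validation. For one batch and equal pass probabilities $p$, the work of Barman, Fawzi and Fermé [4] gives the threshold $(1-\mathrm e^{-p})/p$. However, a requester usually runs several batches and reacts to their answers. Against such a benchmark, the best guarantee known to us is $1-1/\mathrm e$ [3]. Second, the peak impact is not submodular, so the results on concave coverage do not apply to it. Third, the hardness proof for RuleRef in [16] uses the net impact, assumes that every check finds a counterexample, and lets one counterexample eliminate a rule. It does not address uncertain answers or the Bayesian estimator.

Our contributions are as follows. Crowd answers are independent throughout, and the first two results are tight unless P = NP.

(1) We determine the threshold $\rho(p,T)$ of RuleGen for every bound $p$ on the pass probabilities and every number $T$ of rounds (Theorem 1). Here batch sizes are free and estimates stay fixed between rounds. The threshold exceeds $1-1/\mathrm e$ whenever $p<1$.

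(2) We determine the threshold of RuleRef under peak impact (Theorem 2). It is $1/(\tau+1)$ when the estimates have strength at most $\tau$ and $\tau\ge1$. To our knowledge, no approximation ratio was previously proved for this problem.

(3) We attain both thresholds, up to a factor $1-\varepsilon$, with one deterministic algorithm. It submits a single batch and does not use $p$, $T$ or $\tau$.

(4) Under net impact, in the first batch and with a common refute probability, we show that the guarantee of an arbitrary batch is optimal unless NP = RP, including its leading constant (Theorem 3). In particular, the ratio $m^{-(1-\varepsilon)}$ is unattainable for $m$ tuples.

## 2 Problem formulation

Let $\mathcal E$ be a set of $m$ tuples. A rule $r$ covers a set $\mathcal C(r)\subseteq\mathcal E$. Let $\mathcal R_{\mathrm q}$ be the rules validated so far, let $\mathcal C(\mathcal R_{\mathrm q})$ be the tuples they cover, and let $\mathcal R^e$ be the rules in $\mathcal R_{\mathrm q}$ that cover $e$.

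Given a prior beta$(\alpha,\beta)$, the estimated accuracy of $r$ is $\hat\lambda_r=a_r/t_r$ [16, Eq. (12)]. Here $a_r$ is $\alpha$ plus the number of tuples in $\mathcal C(r)$ that passed a check, and $t_r$ is $\alpha+\beta$ plus the number of checked tuples in $\mathcal C(r)$. We call $t_r$ the *strength* of the estimate. For an accuracy cutoff $\Gamma$, RuleGen tries to raise, and RuleRef tries to lower,

$$\mathcal J=\sum_{e\in\mathcal C(\mathcal R_{\mathrm q})}\Big(\max_{r\in\mathcal R^e}\hat\lambda_r-\Gamma\Big).$$

A task *succeeds* if the submitted rule is validated or the submitted tuple is refuted. Task $i$ succeeds with a known probability $p_i$, independently of the others, and may be submitted once. For a batch $Q$, we write $X(Q)$ for its random subset of successful tasks. All input numbers and fixed parameters are rational.

### 2.1 The problem of rule generator

As in [16], candidates with $\hat\lambda_r<\Gamma$ are discarded. Let $g(X)$ be the increase of $\mathcal J$ when a set $X$ of candidates joins $\mathcal R_{\mathrm q}$.

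**Definition 1** (Task selection for RuleGen) A *$T$-round policy* submits $T$ batches of candidates, with at most $b$ rules in total in every execution. The contents and size of a batch may depend on earlier answers. The estimates $\hat\lambda_r$ stay fixed. The value of the policy is $\mathbb E[g(X)]$, where $X$ is the set of rules it gets validated. The maximum value is denoted by $\mathrm{OPT}_T$.

The case $T=1$ is Definition 4 of [16]. All our objectives are monotone, so requiring exactly $b$ tasks changes nothing when that many are available.

### 2.2 The problem of rule refuter

Refuting a set $X$ of tuples changes the estimate of $r$ to $\hat\lambda_r(X)=a_r/(t_r+|X\cap\mathcal C(r)|)$. The two impacts are

$$\mathcal I_{\rm peak}(X)=\sum_{e\in\mathcal C(\mathcal R_{\mathrm q})}\ \max_{r\in\mathcal R^e}\big(\hat\lambda_r-\hat\lambda_r(X)\big),$$

$$\mathcal I_{\rm net}(X)=\sum_{e\in\mathcal C(\mathcal R_{\mathrm q})}\Big(\max_{r\in\mathcal R^e}\hat\lambda_r-\max_{r\in\mathcal R^e}\hat\lambda_r(X)\Big).$$

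Equation (7) of [16] equates them, although they differ in general. The selection criterion in that paper, Eq. (8), is defined through $\mathcal I_{\rm peak}$, while its Appendix A.3 argues with the net impact.

**Definition 2** (Task selection for RuleRef) For $\mathcal I\in\{\mathcal I_{\rm peak},\mathcal I_{\rm net}\}$, find a batch $Q$ of at most $b$ unchecked tuples that maximizes $\mathbb E[\mathcal I(X(Q))]$.

We will use the identity

$$\hat\lambda_r-\hat\lambda_r(X)=d_r\,\psi_{t_r}(|X\cap\mathcal C(r)|),\qquad d_r=\frac{a_r}{t_r(t_r+1)},\quad \psi_t(x)=\frac{(t+1)x}{t+x}.\tag{1}$$

The function $\psi_t$ is increasing and concave, with $\psi_t(0)=0$, $\psi_t(1)=1$ and limit $t+1$. For each integer $x\ge0$, the value $\psi_t(x)$ is nondecreasing in $t$.

An algorithm *has ratio* $c\le1$ if its expected value is at least $c$ times the optimum on every instance under consideration. Table 1 lists the main parameters.

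**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $m$; $b$; $T$ | Number of tuples; task budget; number of rounds |
| $p$; $q$ | Upper bound on success probabilities; $q=1-p$, with $q^0=1$ |
| $\tau$ | Upper bound on the strengths $t_r$ |
| $X(Q)$ | Successful tasks of batch $Q$ |
| $(w_u,A_u)$ | Weight and task set of layer $u$ |

## 3 A common selection algorithm

Both players will use the same algorithm on different inputs. Its input consists of tasks $1,\dots,n$ and *layers* $u$, each with a weight $w_u\ge0$ and a task set $A_u$. We assume $1\le b\le n$, since all tasks can be submitted when $b>n$.

**From tuples to layers** We use the standard decomposition of a maximum into levels. Suppose that task $i$ has a score $d_{e,i}\ge0$ at tuple $e$. Let $z_1<z_2<\cdots$ be the distinct positive scores at $e$, and put $z_0=0$. For each $l\ge1$, create a layer of weight $z_l-z_{l-1}$ with task set $\{i:d_{e,i}\ge z_l\}$. For every task set $X$,

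$$\max_{i\in X}d_{e,i}=\sum_{u\text{ a layer of }e}w_u\,\mathbb 1[X\cap A_u\ne\emptyset],\tag{2}$$

where an empty maximum is zero. There are at most $mn$ layers.

**The relaxation** For $x\in[0,1]^n$, let $y_u(x)=\sum_{i\in A_u}p_ix_i$ and define

$$G(x)=\sum_u w_u\Big(1-\prod_{i\in A_u}(1-p_ix_i)\Big),\qquad H(x)=\sum_u w_u\big(1-\mathrm e^{-y_u(x)}\big).$$

For a batch $Q$, the value $G(\mathbf 1_Q)$ is the expected weight of the layers that $X(Q)$ meets. The function $H$ is concave, and $G\ge H$. Let $H^*$ be the maximum of $H$ subject to $\sum_ix_i\le b$, and let $W=\max_i p_i\sum_{u:\,i\in A_u}w_u$. We assume $W>0$, since otherwise $G=H=0$.

Algorithm 1 maximizes $H$ by Frank–Wolfe steps [11] and then applies pipage rounding [2].

> **Algorithm 1** PoissonSelect
>
> **Input:** layers; probabilities $p_i$; budget $b$; accuracy $\varepsilon\in(0,1)$
>
> **Output:** a batch $Q$
>
> 1. Set $x\leftarrow(b/n,\dots,b/n)$ and $\nu\leftarrow\varepsilon/(8b^2)$.
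> 2. Repeat $\lceil\nu^{-1}\ln(2/\varepsilon)\rceil$ times:
>    - Compute each coordinate of $\nabla H(x)$ with error at most $\varepsilon W/(16b)$.
>    - Let $z$ be the indicator vector of the $b$ largest computed coordinates.
>    - Set $x\leftarrow x+\nu(z-x)$.
> 3. While $x$ has two fractional coordinates, consider the segment of $[0,1]^n$ on which their sum and all other coordinates are fixed. Move $x$ to an endpoint with the larger value of $G$.
> 4. Return $Q=\{i:x_i=1\}$.

**Lemma 1** *Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. It returns $b$ tasks with $G(\mathbf 1_Q)\ge(1-\varepsilon)H^*$.*

Proofs are given in Appendix A. The ingredients of Lemma 1 are standard. Our main work is to compare $H^*$ with the optimum of each player and to show that the comparison cannot be improved.

## 4 Approximation thresholds

### 4.1 Task selection for rule generator

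Imagine an unlimited supply of equivalent rules, each passing with probability $p$. A *schedule* is a vector $s=(s_1,\dots,s_T)$ of nonnegative integers. It submits $s_t$ of these rules in round $t$, provided that none has passed yet. With $K_t=s_1+\dots+s_t$ and $K_0=0$, its success probability and its expected number of passes are

$$P(s)=1-q^{K_T},\qquad y(s)=p\sum_{t=1}^T s_t\,q^{K_{t-1}}.$$

Define

$$\rho(p,T)=\inf_{s\ne0}\frac{1-\mathrm e^{-y(s)}}{P(s)}.\tag{3}$$

To build the layers, let $z_e=\max_{r\in\mathcal R^e}\hat\lambda_r$ if $e$ is already covered, and $z_e=\Gamma$ otherwise. A candidate $r$ has score $d_{e,r}=\max\{\hat\lambda_r-z_e,0\}$ if it covers $e$, and score zero otherwise. Then $g(X)=\sum_e\max_{r\in X}d_{e,r}$. By (2), the value of a single batch $Q$ is exactly $G(\mathbf 1_Q)$.

**Theorem 1** *Fix $p\in(0,1]$, an integer $T\ge1$ and $\varepsilon\in(0,1)$.*

*(a) If all pass probabilities are at most $p$, Algorithm 1 finds a single batch of value at least $(1-\varepsilon)\rho(p,T)\,\mathrm{OPT}_T$.*

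*(b) Unless P = NP, no deterministic polynomial-time algorithm always finds a batch of value at least $(\rho(p,T)+\varepsilon)\,\mathrm{OPT}_T$. Unless NP = RP, no randomized polynomial-time policy always reaches this value, however many rounds it uses. Both statements hold even if all pass probabilities equal $p$ and all estimates are equal.*

Part (a) rests on the following bound, which reduces arbitrary policies and unequal probabilities to schedules.

**Lemma 2** *Suppose that all $p_i\le p$ and that a $T$-round policy submits task $i$ with probability $x_i$. For every task set $A$,*

$$\rho(p,T)\cdot\Pr[\text{some submitted task of }A\text{ succeeds}]\le1-\exp\Big(-\sum_{i\in A}p_ix_i\Big).$$

The next lemma evaluates the threshold.

**Lemma 3** *Let $\theta=1-q^T$. If $T=1$ or $p\ge1/2$, then $\rho(p,T)=(1-\mathrm e^{-\theta})/\theta$. For every $p<1$, we have $\rho(p,T)>1-1/\mathrm e$, and $\rho(p,T)\to1-1/\mathrm e$ as $T\to\infty$.*

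**Example 2** Yang et al. illustrate their criterion with $p=1/2$. For $T=1,2,3,4$, the thresholds are approximately $0.787$, $0.704$, $0.666$ and $0.649$. The guarantee in [16] is $0.632$ and concerns $T=1$ only. The first of our four values also follows from [4].

### 4.2 Task selection for rule refuter

**Peak impact** The tasks are now the unchecked tuples. Let $d_{e,i}$ be the largest $d_r$ among the rules of $\mathcal R_{\mathrm q}$ that cover both $e$ and $i$, or zero if there is no such rule. The resulting layers bound the impact from both sides.

**Lemma 4** *If all strengths are at most $\tau$, then every set $X$ of unchecked tuples satisfies*

$$\sum_u w_u\,\mathbb 1[X\cap A_u\ne\emptyset]\ \le\ \mathcal I_{\rm peak}(X)\ \le\ \sum_u w_u\,\psi_\tau(|X\cap A_u|).$$

The two sides differ by a factor of at most $\tau+1$. Combining this with the usual greedy bound gives ratio $(1-1/\mathrm e)/(\tau+1)$. The factor $1-1/\mathrm e$ can be avoided, because the two sides are far apart only on layers that are met many times, and $H$ loses little on such layers. Define

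$$\sigma(p,\tau)=\inf_{j\in\{1,2,\dots\}}\frac{1-\mathrm e^{-pj}}{\mathbb E\,\psi_\tau(\mathrm{Bin}(j,p))}.\tag{4}$$

**Theorem 2** *Fix $p\in(0,1]$, $\tau>0$ and $\varepsilon\in(0,1)$, and consider RuleRef under peak impact.*

*(a) If all refute probabilities are at most $p$ and all strengths are at most $\tau$, Algorithm 1 has ratio $(1-\varepsilon)\sigma(p,\tau)$.*

*(b) No deterministic polynomial-time algorithm has ratio $\sigma(p,\tau)+\varepsilon$ unless P = NP, and no randomized one does unless NP = RP. This holds for every fixed prior with $\alpha+\beta=\tau$, even if no tuple has been checked and all refute probabilities equal $p$.*

*(c) If $\tau\ge1$, then $\sigma(p,\tau)=1/(\tau+1)$ for every $p$.*

The experiments in [16] use the priors beta(4, 1) and beta(350, 1). Before any check, the corresponding thresholds are $1/6$ and $1/352$. These are worst-case values with $b$ part of the input.

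**Net impact** Call an instance *fresh* if no tuple has been checked, every tuple is covered by $\mathcal R_{\mathrm q}$, and all refute probabilities equal $p$. All strengths then equal $\tau=\alpha+\beta$. Even on these instances, the guarantee of an arbitrary batch is the best possible.

**Theorem 3** *Fix a prior, $p\in(0,1]$ and $\varepsilon\in(0,1)$, and consider RuleRef under net impact on fresh instances with $b\le m$.*

*(a) Every batch of $b$ tuples has ratio $\dfrac{pb}{(\tau+1)m}$.*

*(b) Unless NP = RP, no randomized polynomial-time algorithm has ratio $(1+\varepsilon)\dfrac{pb}{(\tau+1)m}$, even on instances with $b\le m^\varepsilon$. In particular, none has ratio $m^{-(1-\varepsilon)}$.*

## 5 Related work

**Rule selection** The model, the two NP-hardness theorems and the greedy bound for RuleGen are due to Yang et al. [16]. Kolaitis, Popa and Qian [15] study the complexity of choosing Horn rules that minimize false positives and false negatives. Their problem has no crowd answers or Bayesian updates.

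**Coverage problems** Feige [9] proved that $1-1/\mathrm e$ is optimal for maximum coverage. Dudycz et al. [6] and Barman, Fawzi and Fermé [4] obtained tight ratios when the reward of an element is a concave function of the number of sets covering it. The latter paper is the closest to ours. Together with (2), it gives Theorem 1 for $T=1$ and equal probabilities, and we claim no novelty for that case. It does not treat adaptive benchmarks or the non-submodular objectives of RuleRef.

Our Lemma 5 uses Feige's partition construction with $j$-fold covers, as in [4]. We add the *groups*, which become rules in the reduction for RuleRef. Concave objectives of the form $H$ appear in the convex rounding of Dughmi, Roughgarden and Yan [7]. Fahrbach, Liaee and Zadimoghaddam [8] develop accelerated relax-and-round methods for concave coverage. Maxima of additive functions have been studied in the value-oracle model [10], whereas our instances are explicit.

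**Adaptive policies** Asadpour and Nazerzadeh [3] compare an adaptive policy with the vector of its selection probabilities and obtain the ratio $1-1/\mathrm e$; see also [13]. We use the same vector in Lemma 2, and our schedules are bounded-round versions of the retry policy in their tight example. For minimum-cost stochastic cover, the loss caused by having few rounds is studied in [1, 12]. Theorem 1 instead gives a computational threshold relative to the best $T$-round policy.

## 6 Conclusion and future work

We have strengthened both NP-hardness theorems for CrowdGame to matching upper and lower bounds on approximation. The results also show that the choice of impact measure matters. With bounded strengths, the peak impact admits a constant ratio, whereas the net impact does not unless NP = RP.

Our analysis is worst-case, and we report no experiments. Theorem 1(a) also holds against policies whose batches must have equal sizes, but we do not claim that it is tight there. The threshold for the full game, in which the refuter changes the estimates between generator rounds, remains open.

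## A Proofs

### A.1 Proof of Lemma 1

Since $H$ is monotone, it has a maximizer $x^*$ with $\sum_ix_i^*=b$. Every iterate also has coordinate sum $b$. Selecting the task that defines $W$ shows that $H^*\ge W/2$, because $1-\mathrm e^{-y}\ge y/2$ on $[0,1]$.

Consider one step from $x$ toward $z$. We have $|y_u(z)-y_u(x)|\le b$ for every $u$, and

$$\sum_uw_u|y_u(z)-y_u(x)|\le W\|z-x\|_1\le2bW.$$

Hence the second derivative of $H$ along this segment is at least $-2b^2W$. By the choice of $z$ and concavity,

$$\langle\nabla H(x),z-x\rangle\ge\langle\nabla H(x),x^*-x\rangle-\varepsilon W/8\ge H^*-H(x)-\varepsilon W/8.$$

If $\Delta=H^*-H(x)$, the gap after the step is therefore at most

$$(1-\nu)\Delta+\nu\varepsilon W/8+\nu^2b^2W=(1-\nu)\Delta+\nu\varepsilon W/4.$$

After all steps, it is at most $\varepsilon H^*/2+\varepsilon W/4\le\varepsilon H^*$. Thus $G(x)\ge H(x)\ge(1-\varepsilon)H^*$.

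On replacing $(x_i,x_{i'})$ by $(x_i+\zeta,x_{i'}-\zeta)$, the function $G$ becomes a quadratic in $\zeta$ whose coefficient of $\zeta^2$ is nonnegative. So a rounding step does not decrease $G$, and it makes another coordinate integral. The sum is an integer, so a single fractional coordinate cannot remain.

There are $O(b^2\varepsilon^{-1}\log(2/\varepsilon))$ gradient steps and at most $n$ rounding steps. All iterates have polynomial bit length. ∎

### A.2 Proof of Lemma 2

Write $\rho=\rho(p,T)$. It is positive by Lemma 3, whose proof is independent of this one. For $\mu\ge0$, let $D_t$ be the supremum of $P(s)-\mu y(s)$ over all $t$-round schedules, including the zero schedule. Then $D_0=0$ and

$$D_t=\sup_{j\in\{0,1,\dots\}}\big\{1-q^j-\mu pj+q^jD_{t-1}\big\}.\tag{5}$$

Say that a policy *hits* $A$ if one of its submitted tasks in $A$ succeeds. Let $Y$ be the sum of $p_i$ over its submitted tasks in $A$. We claim that every $t$-round policy, on any collection of tasks with $p_i\le p$, satisfies

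$$\Pr[\text{hit}]-\mu\,\mathbb E Y\le D_t.\tag{6}$$

We use induction on $t$, the case $t=0$ being trivial. By conditioning on internal randomness, assume that the policy is deterministic. Let $A'$ be the part of its first batch in $A$, and put $\pi=\prod_{i\in A'}(1-p_i)$.

If the first batch hits $A$, later rounds can only increase $Y$. Otherwise, condition on all its answers. What remains is a $(t-1)$-round policy on the unsubmitted tasks, whose distribution is unchanged. The left side of (6) is thus at most

$$1-\pi-\mu\sum_{i\in A'}p_i+\pi D_{t-1}.\tag{7}$$

Let $J$ be a sum of independent Bernoulli variables with means $p_i/p$ for $i\in A'$. Then $\mathbb E q^J=\pi$ and $p\,\mathbb EJ=\sum_{i\in A'}p_i$. So (7) is the expectation of the expression in braces in (5) at $j=J$. This proves (6).

Now put $y_0=\mathbb EY=\sum_{i\in A}p_ix_i$ and $\mu=\mathrm e^{-y_0}/\rho$. By (3) and concavity, every $T$-round schedule satisfies

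$$\rho P(s)\le1-\mathrm e^{-y(s)}\le1-\mathrm e^{-y_0}+\mathrm e^{-y_0}(y(s)-y_0).$$

Hence $\rho D_T\le1-\mathrm e^{-y_0}-y_0\mathrm e^{-y_0}$. Substituting this into (6) gives $\rho\Pr[\text{hit}]\le1-\mathrm e^{-y_0}$. ∎

### A.3 Proof of Lemma 3

Let $\chi(z)=(1-\mathrm e^{-z})/z=\int_0^1\mathrm e^{-z\zeta}\,d\zeta$. This function is strictly decreasing and convex. The schedule $(1,\dots,1)$ has $y=P=\theta$, so $\rho(p,T)\le\chi(\theta)$. If $p=1$, every nonzero schedule has $P=1$ and $y\ge1$, and equality follows. Assume from now on that $p<1$.

For $T=1$ and $s=(K)$, the inequality $\mathrm e^{-p}\ge q$ gives

$$\frac{1-\mathrm e^{-pK}}{1-q^K}=\chi(p)\,\frac{\sum_{i=0}^{K-1}\mathrm e^{-pi}}{\sum_{i=0}^{K-1}q^i}\ge\chi(p).$$

For general $T$, number the $K=K_T$ rules of a schedule in order of submission. Let $n_i$ be the number of rules in rounds before that of rule $i$. Then

$$y=p\sum_{i=1}^Kq^{n_i},\qquad P=p\sum_{i=1}^Kq^{i-1}.$$

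Since $n_i\le i-1$, we have $y\ge P$. If $K>T$, at least $K-T$ rules are not first in their round. Each such rule has $n_i\le i-2$ and contributes at least $p^2q^{i-2}$ to $y-P$. These bounds decrease with $i$, so $y-P\ge\sum_{i=T+1}^Kp^2q^{i-2}=(p/q)(P-\theta)$. In all cases,

$$y\ge P+(p/q)\max\{P-\theta,0\}.\tag{8}$$

A schedule with $P\le\theta$ therefore has ratio at least $\chi(P)\ge\chi(\theta)$ in (3).

Suppose that $p\ge1/2$ and $T\ge2$, so that $\theta\ge3/4$. For $P\ge\theta$, (8) gives $y\ge2P-\theta$. It suffices to prove that

$$1-\mathrm e^{\theta-2P}-\chi(\theta)P\ge0\qquad(\theta\le P\le1).$$

The left side is concave in $P$ and vanishes at $P=\theta$. At $P=1$ it equals $1-\mathrm e^{\theta-2}-\chi(\theta)$. This expression is concave in $\theta$, vanishes at $\theta=1$, and exceeds $0.713-0.704>0$ at $\theta=3/4$. The inequality follows, and $\rho(p,T)=\chi(\theta)$.

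Finally, let $p<1$ be arbitrary. The continuous function $\big(1-\mathrm e^{-P-(p/q)(P-\theta)}\big)/P$ exceeds $1-1/\mathrm e$ at every point of the compact interval $[\theta,1]$. Also $\chi(\theta)>1-1/\mathrm e$. By (8), $\rho(p,T)>1-1/\mathrm e$. The limit follows from $\rho(p,T)\le\chi(\theta)$ and $\theta\to1$. ∎

### A.4 A coverage problem with groups

An instance of *$h$-ary label cover* consists of a regular $h$-uniform hypergraph $(V,\mathcal H)$ and maps $\pi_{f,v}:[L]\to[R]$ for $v\in f\in\mathcal H$. A labeling $V\to[L]$ *strongly satisfies* $f$ if the labels of all vertices of $f$ have the same image under these maps. It *weakly satisfies* $f$ if the labels of some two distinct vertices of $f$ do. We use the following result.

**Fact 1** [4, Proposition 3.2 of the arXiv version] *For every $h\ge2$ and $\delta>0$, and every sufficiently large constant $R$, it is NP-hard to distinguish two cases: some labeling strongly satisfies all hyperedges, or no labeling weakly satisfies more than a $\delta$ fraction of them.*

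A *$j$-grouped system* consists of a universe $U$, an indexed family $\mathcal S$ of subsets of $U$, and a list of *groups* for each $u\in U$. A group of $u$ consists of $j$ members of $\mathcal S$ that all contain $u$. For $X\subseteq\mathcal S$, let $\mathrm{cov}(X)$ be the fraction of $U$ covered by $X$. Let $\mathrm{dbl}(X)$ be the fraction of elements that have a group with at least two members in $X$.

**Lemma 5** *Fix integers $j,Y,k_0\ge1$ and $\eta\in(0,1)$. Given a $j$-grouped system and an integer $k$ with $k_0\le k\le|\mathcal S|$, it is NP-hard to distinguish the following cases.*

- *Yes: some $X^*\subseteq\mathcal S$ of size $k$ contains a whole group of every element.*
- *No: every $X\subseteq\mathcal S$ with $|X|\le Yk$ has $\mathrm{cov}(X)\le1-\mathrm e^{-j|X|/k}+\eta$ and $\mathrm{dbl}(X)\le\eta$.*

*Proof.* Choose $h>j$ so that $(1-j/h)^{hz}\ge\mathrm e^{-jz}-\eta/2$ for all $z\in[0,Y]$. Put $\Lambda=4hY/\eta$ and $\delta=\eta/(4\Lambda^2)$. Take an instance from Fact 1 and set $k=|V|$. Taking disjoint copies of the instance ensures $k\ge k_0$.

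**The reduction.** Order the vertices of each hyperedge as $f=(v_1,\dots,v_h)$. The elements are the pairs $(f,\omega)$, where $\omega$ assigns a $j$-subset $\omega(c)\subseteq[h]$ to each $c\in[R]$. For each $v\in V$ and $\ell\in[L]$, create a set $S_{v,\ell}$. It contains $(f,\omega)$ exactly when $v=v_i$ for some $i$ and $i\in\omega(\pi_{f,v}(\ell))$.

The groups of $(f,\omega)$ are all families $\{S_{v_i,\ell_i}:i\in\omega(c)\}$ such that $c\in[R]$ and $\pi_{f,v_i}(\ell_i)=c$ for each $i\in\omega(c)$. The construction has polynomial size because $h$, $j$ and $R$ are constants.

**Yes case.** Let $X^*$ consist of the sets given by a strongly satisfying labeling. If the labels on $f$ have common image $c$, then the sets at the positions $\omega(c)$ form a group of $(f,\omega)$.

**No case.** Fix $X$ with $|X|\le Yk$. Give each vertex $v$ the list $\{\ell:S_{v,\ell}\in X\}$, and let $n_f$ be the total length of the lists on $f$. By regularity, the average of $n_f$ is $h|X|/k\le hY$. Hence at most an $\eta/4$ fraction of the hyperedges have $n_f>\Lambda$.

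Call $f$ *agreeing* if two listed labels on distinct vertices of $f$ have the same image. Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. An agreeing hyperedge with $n_f\le\Lambda$ is weakly satisfied with probability at least $\Lambda^{-2}$. Such hyperedges therefore form at most a $\delta\Lambda^2=\eta/4$ fraction. In total, at most an $\eta/2$ fraction are agreeing. If a group of $(f,\omega)$ has two members in $X$, then $f$ is agreeing. Thus $\mathrm{dbl}(X)\le\eta/2$.

Suppose that $f$ is not agreeing. Each image $c$ of a listed label on $f$ comes from a single position $i(c)$. The element $(f,\omega)$ is uncovered exactly when $i(c)\notin\omega(c)$ for all these images. For uniform $\omega$, these events are independent, and there are at most $n_f$ of them. So at most a fraction $1-(1-j/h)^{n_f}$ of the elements over $f$ are covered. Jensen's inequality gives

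$$\mathrm{cov}(X)\le\eta/2+1-(1-j/h)^{h|X|/k}\le1-\mathrm e^{-j|X|/k}+\eta.\qquad∎$$

### A.5 Proof of Theorem 1

**Part (a).** Let $x_i$ be the probability that an optimal $T$-round policy submits rule $i$. Then $\sum_ix_i\le b$. Apply Lemma 2 to each layer and sum with weights $w_u$. By (2), this gives $\rho(p,T)\,\mathrm{OPT}_T\le H(x)\le H^*$. Lemma 1 completes the proof.

**The reduction for part (b).** Choose a nonzero schedule $s$ whose ratio in (3) is at most $\rho(p,T)+\varepsilon/4$. Write $P=P(s)$, $y=y(s)$ and $K=K_T$. The schedule submits at most $K$ rules, and $y/p$ rules in expectation.

For a small $\eta>0$, apply Lemma 5 with $j=1$, $Y=K+2$ and $k_0=\lceil K^2/\eta^3\rceil$. The tuples are the elements of $U$. For each set in $\mathcal S$, create $K$ candidates that cover exactly that set and pass with probability $p$. Let $\mathcal R_{\mathrm q}=\emptyset$, give all candidates the same estimate $\hat\lambda>\Gamma$, and put $b=\lceil(y/p+\eta)k\rceil$. Then $b\le(y/p+2\eta)k\le Yk$. We measure values in units of $(\hat\lambda-\Gamma)|U|$.

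**Yes case.** Run $s$ in parallel on the copies of each set in $X^*$. Without a budget, this covers each tuple with probability at least $P$. The number of submitted rules is a sum of $k$ independent variables in $[0,K]$, each with mean $y/p$. By Chebyshev's inequality, it exceeds $b$ with probability at most $K^2/(\eta^2k)\le\eta$. Stop before any batch that would exceed the budget. This gives a feasible $T$-round policy, so $\mathrm{OPT}_T\ge P-\eta$.

**No case.** Consider a policy with any number of rounds, and let $Z\le b$ be the number of rules it gets validated. The decision to submit a rule is independent of that rule's answer, so $\mathbb EZ\le pb$. The validated rules represent at most $Z$ sets. By Lemma 5 and Jensen's inequality, the value of the policy is at most

$$\mathbb E\big[1-\mathrm e^{-Z/k}\big]+\eta\le1-\mathrm e^{-pb/k}+\eta\le1-\mathrm e^{-y}+3\eta.$$

**Distinguishing the cases.** Choose $\eta$ so small that the last bound is at most $(\rho(p,T)+\varepsilon/2)(P-\eta)$. An algorithm with the stated guarantee has value at least $(\rho(p,T)+\varepsilon)(P-\eta)$ in the Yes case.

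The value $G(\mathbf 1_Q)$ of a batch can be computed exactly, so a deterministic algorithm would imply P = NP. For a randomized or adaptive policy, we simulate the crowd. Outcomes lie in $[0,1]$ and the gap is constant, so repeated simulation distinguishes the cases with bounded error. Then NP ⊆ BPP, which implies NP = RP [14]. ∎

### A.6 Proof of Lemma 4

Fix a covered tuple $e$. By (1), its contribution to $\mathcal I_{\rm peak}(X)$ is

$$\max_{r\in\mathcal R^e}d_r\,\psi_{t_r}(|X\cap\mathcal C(r)|).$$

Since $\psi_t(x)\ge1$ for $x\ge1$, this is at least $\max_{i\in X}d_{e,i}$. The lower bound follows from (2).

For the upper bound, take $r\in\mathcal R^e$ with $X\cap\mathcal C(r)\ne\emptyset$. Let $z$ be the least score $d_{e,i}$ over $i\in X\cap\mathcal C(r)$. Then $z\ge d_r$. The layers of $e$ with level at most $z$ have total weight $z$, and each of their task sets contains $X\cap\mathcal C(r)$. Therefore

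$$\sum_{u\text{ a layer of }e}w_u\psi_\tau(|X\cap A_u|)\ge z\,\psi_\tau(|X\cap\mathcal C(r)|)\ge d_r\,\psi_{t_r}(|X\cap\mathcal C(r)|).$$

Rules that miss $X$ contribute zero. Maximize over $r$ and sum over $e$. ∎

### A.7 Proof of Theorem 2

Write $\sigma=\sigma(p,\tau)$ and $\phi(j)=\mathbb E\,\psi_\tau(\mathrm{Bin}(j,p))$. By (4), $\sigma\phi(j)\le1-\mathrm e^{-pj}$ for all integers $j\ge0$.

**Part (a).** Let $Q^*$ be an optimal batch. Generate $X(Q^*)$ in two independent stages: keep task $i$ with probability $p_i/p$, and let each kept task succeed with probability $p$. If $J_u$ counts the kept tasks in $A_u$, Jensen's inequality gives

$$\sigma\,\mathbb E\,\psi_\tau(|X(Q^*)\cap A_u|)=\sigma\,\mathbb E\,\phi(J_u)\le\mathbb E\big[1-\mathrm e^{-pJ_u}\big]\le1-\mathrm e^{-y_u(\mathbf 1_{Q^*})}.$$

By the upper bound in Lemma 4, $\sigma$ times the optimum is at most $H(\mathbf 1_{Q^*})\le H^*$. By the lower bound and Lemma 1, the returned batch has value at least $G(\mathbf 1_Q)\ge(1-\varepsilon)H^*$.

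**The reduction for part (b).** Choose $j$ with $(1-\mathrm e^{-pj})/\phi(j)\le\sigma+\varepsilon/4$. Apply Lemma 5 with this $j$, with $Y=k_0=1$ and with a small $\eta$. Put $M=\lceil2|\mathcal S|/\eta\rceil$ and build the following instance.

- Each member of $\mathcal S$ becomes a *set tuple*.
- Each $u\in U$ gives $M$ *test tuples*.
- For each test tuple $e$ of $u$ and each group $B$ of $u$, a rule in $\mathcal R_{\mathrm q}$ covers exactly $\{e\}\cup B$.

No tuple has been checked, all refute probabilities equal $p$, and $b=k$. All rules have the same $d_r$, which we take as the unit of value. Each tuple contributes at most $\tau+1$.

**Yes case.** Submit $X^*$. Every test tuple has a rule that covers $j$ submitted tuples. The optimum is therefore at least $M|U|\phi(j)$.

**No case.** For a batch $Q$, let $Q_0$ be its set tuples, and define

$$\Phi(Q)=M|U|\Big(\mathbb E\,\mathrm{cov}(X(Q_0))+(\tau+1)\,\mathrm{dbl}(Q_0)\Big)+2(\tau+1)|\mathcal S|.$$

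We claim that, in both cases of Lemma 5, the value of $Q$ is at most $\Phi(Q)$. The set tuples and the submitted test tuples number at most $|\mathcal S|+k\le2|\mathcal S|$, and the last term accounts for them.

Now consider an unsubmitted test tuple of $u$. If $u$ is counted by $\mathrm{dbl}(Q_0)$, we bound its contribution by $\tau+1$. Otherwise, each of its rules contains at most one refuted tuple. Its contribution is then at most $\psi_\tau(1)=1$, and is zero unless $X(Q_0)$ covers $u$. This proves the claim.

In the No case, Lemma 5, Jensen's inequality and $\mathbb E|X(Q_0)|\le pk$ give

$$\Phi(Q)\le M|U|\big(1-\mathrm e^{-pj}+\eta+2(\tau+1)\eta\big)\le(\sigma+\varepsilon/2)\,M|U|\phi(j),$$

provided that $\eta$ is small enough.

**Distinguishing the cases.** The quantity $\Phi(Q)$ is computable exactly in polynomial time. In the Yes case, an algorithm with ratio $\sigma+\varepsilon$ returns $Q$ with $\mathbb E\,\Phi(Q)\ge(\sigma+\varepsilon)M|U|\phi(j)$. If it is deterministic, then P = NP. If it is randomized, repeated runs distinguish the cases, since $\Phi(Q)/(M|U|)$ is bounded by a constant. Then NP = RP.

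**Part (c).** Let $\tau\ge1$ and $y=pj$. Concavity and $\mathrm e^y\ge1+y$ give

$$\phi(j)\le\frac{(\tau+1)y}{\tau+y}\le\frac{(\tau+1)y}{1+y}\le(\tau+1)(1-\mathrm e^{-y}).$$

Hence $\sigma\ge1/(\tau+1)$. As $j\to\infty$, we have $\phi(j)\to\tau+1$ and $1-\mathrm e^{-pj}\to1$, so equality holds. ∎

### A.8 Proof of Theorem 3

On a fresh instance all $d_r$ are equal, and we take their common value as the unit. By (1),

$$\mathcal I_{\rm net}(X)=\sum_{e\in\mathcal E}\psi_\tau\Big(\min_{r\in\mathcal R^e}|X\cap\mathcal C(r)|\Big).\tag{9}$$

**Part (a).** A refuted tuple lies in each of its own rules, so $|X|\le\mathcal I_{\rm net}(X)\le(\tau+1)m$. Every batch of $b$ tuples thus has value at least $pb$, and the optimum is at most $(\tau+1)m$.

For part (b), we use the following theorem of Dinur and Steurer.

**Fact 2** [5, Corollary 1.5] *For every $\kappa>0$, it is NP-hard to approximate set cover within $(1-\kappa)\ln N$, where $N$ is the size of the instance.*

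Assume that an algorithm with the ratio in part (b) exists. We turn it into a randomized set cover algorithm with ratio $(1-\kappa)\ln N$ for some $\kappa>0$.

**Parameters.** If $p<1$, choose a constant $c$ with

$$1/\ln(1/q)<c<1/p.$$

This is possible because $\ln(1/q)>p$. If $p=1$, take $c=1/2$. Put $\kappa=(1-pc)/3$, $C=\lceil3/\varepsilon\rceil$ and $k_0=\lceil c(C+1)/\kappa^2\rceil$.

Let $(U,\mathcal S)$ be a set cover instance of size $N$, so that $|U|,|\mathcal S|\le N$, and let $k$ be its optimum. We may assume that $k$ is known, since we can try all values and keep the smallest cover found. Exhaustive search handles bounded $N$ and $k<k_0$. Put $j=\lceil c\ln N\rceil$. For large $N$,

$$pj\le(1-2\kappa)\ln N,\qquad j\le2c\ln N\le N.\tag{10}$$

**The reduction.** Create $j$ *set tuples* for each member of $\mathcal S$. Give each set tuple a private rule that covers only that tuple. Add $N^C$ *test tuples*. For each test tuple $e$ and each $u\in U$, create a rule that covers $e$ and all set tuples whose set contains $u$.

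Let $b=jk$. This is a fresh instance with $N^C\le m\le N^C+N^2$ and $b\le N^2\le m^\varepsilon$.

**The optimum is large.** Fix an integer $K$ with $\psi_\tau(K)\ge(1-\varepsilon/8)(\tau+1)$. Submit all $jk$ set tuples of an optimal cover. A given $u$ lies in the sets of fewer than $K$ refuted set tuples with probability at most

$$\Pr[\mathrm{Bin}(j,p)<K]\le Kj^Kq^{\,j-K}=o(1/N).$$

For $p<1$, this uses $c\ln(1/q)>1$. For $p=1$, the probability is zero once $j>K$. By a union bound over $U$, with probability $1-o(1)$ every rule of every test tuple contains at least $K$ refuted tuples. For large $N$, the optimum is therefore at least $(1-\varepsilon/4)(\tau+1)m$.

Run the assumed algorithm, simulate the crowd, and let $X$ be the refuted tuples. Its guarantee gives

$$\mathbb E\,\mathcal I_{\rm net}(X)\ge(1+\varepsilon)(1-\varepsilon/4)\,pb\ge(1+\varepsilon/2)\,pb.\tag{11}$$

**Extracting a cover.** Suppose that the sets represented in $X$ miss some $u\in U$. For a test tuple $e$, the rule for $(e,u)$ shows that the minimum in (9) equals $\mathbb 1[e\in X]$. For a set tuple, its private rule shows the same. Hence $\mathcal I_{\rm net}(X)=|X|$ whenever $X$ does not give a cover. Since $\mathbb E|X|\le pb$ and $\mathcal I_{\rm net}\le(\tau+1)m$, (11) implies

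$$\Pr[X\text{ gives a cover}]\ge\frac{\varepsilon pb}{2(\tau+1)m}=\Omega(N^{-C}).$$

Given the batch, $|X|$ is binomial with at most $jk$ trials. Hoeffding's inequality and (10) yield

$$\Pr\big[|X|>(1-\kappa)k\ln N\big]\le\exp\Big(-\frac{2(\kappa k\ln N)^2}{jk}\Big)\le N^{-\kappa^2k/c}\le N^{-C-1}.$$

One run therefore produces a cover of size at most $(1-\kappa)k\ln N$ with probability $\Omega(N^{-C})$. Among $O(N^{C+1})$ independent runs, one does so with high probability. By Fact 2, NP ⊆ BPP, and hence NP = RP.

For the last assertion, apply this result with $\varepsilon/2$. If $b\le m^{\varepsilon/2}$ and $m$ is large, then $(1+\varepsilon/2)\,pb/((\tau+1)m)\le m^{-(1-\varepsilon)}$. ∎
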